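\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter
\title{False-Name-Proof Ridesharing with Uncertainty: Subsidy versus Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{False-Name-Proof Ridesharing with Uncertainty}
\institute{}
\maketitle

\begin{abstract}
We consider ridesharing where commuters may fail to commit to their trips and may also book under several names. Zhao, Ramchurn and Jennings gave an efficient, ex-post truthful mechanism that pays a commuter according to whether she commits. We determine how far its incentives can be strengthened when commitments are independent and a person can commit under at most one name. Their mechanism can be manipulated by bookings that never commit. Using fair side bets, we obtain an ex-post false-name-proof mechanism with the same welfare and the same expected payments. The bets expose a commuter to the no-shows of others, and we prove a tight bound on this risk. Take two-person cars, values in $[-1,1]$, at most $n$ bookings with arbitrary trips and probabilities, and an additional expected deficit of at most $sn$. Among efficient, individually rational and false-name-proof mechanisms, the least worst-case variance that the others' commitments add to a commuter's payment is $\Theta(n/(1+s))$ for $s\le n/128$, and zero for $s\ge 48n$. If commuters scheduled to travel alone cannot be observed, it remains $\Theta(n)$ for every subexponential $s$.
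\end{abstract}

\section{Introduction}
A ridesharing system has to plan with commuters who may not turn up. It also has to cope with commuters who do not exist, since an online account costs almost nothing to open. The two problems interact. If honest commuters always came, a heavy fine for no-shows would remove every fake booking. When honest commuters sometimes stay at home, a fake booking looks just like an unlucky real one.

Zhao, Ramchurn and Jennings~\cite{ZRJ} studied the first problem. Following Porter et al.~\cite{Porter}, they proposed the \emph{commit-based-pay} mechanism, which has one payment for a commuter who commits to her trip and another for a commuter who does not. It is efficient and ex-post truthful for valuations that are linear in commitment, and they describe this as the best incentive available without a loss of welfare. Payments that depend on execution have also been developed for task allocation~\cite{Ramchurn,ZRJ2}, for predictions of quality~\cite{Cai} and for reserving resources~\cite{Ma}. In these models each agent has a single identity.

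The second problem has been studied separately, and the best-known results are negative. No false-name-proof combinatorial auction is efficient~\cite{Yokoo}, and even for one item the requirement leaves little freedom~\cite{Pan}. Known remedies include Bayesian incentives~\cite{Gafni}, costly identities~\cite{Wagman} and rewards that shrink as identities are added~\cite{Mazorra}. Guo and Conitzer~\cite{Guo} consider fake bids that can later be withdrawn. Closest to our work is Conitzer's limited verification~\cite{Conitzer}, in which the designer checks that chosen sets of reports come from different agents and discards reports when a check fails. Ridesharing supplies a weak form of this check, because two bookings that both commit belong to two different people. However, honest pairs fail the check at random, with probabilities that only they know.

We ask whether this weak evidence is enough to make an efficient mechanism false-name-proof, and at what price. We measure two costs relative to commit-based-pay. A mechanism has \emph{subsidy} $s$ if, with at most $n$ bookings, it adds at most $sn$ to the expected deficit. Its \emph{exposure} is the worst-case variance that the commitments of others add to a commuter's payment. Throughout, commitments are independent, a person commits under at most one name, incentives are ex-post, and values lie in $[-1,1]$ and depend only on one's own car. Positive probabilities are at least $\delta\in[0,1/2]$, and we write
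\[
\Lambda=\min\{n,\log_2(1/\delta)\},
\]
so that $\Lambda=n$ when probabilities are unrestricted. Our results are as follows.
\begin{itemize}
\item For cars of any fixed size, we give an efficient, individually rational and false-name-proof mechanism with no subsidy. Its exposure is $O(n)$. A subsidy $s\le n$ reduces the exposure to $O(n/(1+s))$, and a subsidy of $O(\Lambda)$ removes it.
\item Our main result is a matching lower bound for two-person cars and a sufficiently large set of possible trips. Every mechanism with these three properties and subsidy $s\le\Lambda/128$ has exposure $\Omega(n/(1+s))$. In particular, payments that depend only on a commuter's own commitment, as in~\cite{ZRJ}, need subsidy $\Theta(\Lambda)$.
\item In the same setting, if the system does not observe commuters who are scheduled alone, the optimal exposure is $\Theta(n)$ unless the subsidy is exponential in $n$. Our mechanism with no subsidy attains this bound.
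\end{itemize}

We know of no earlier bounds for false names under execution uncertainty, but several of our tools are classical. Zero-mean side bets go back to Cr\'emer and McLean~\cite{CM}, and scores that compare a joint event with the product of its marginals are used in peer prediction~\cite{DG}. Paying realized rather than predicted values follows~\cite{Mezzetti}. Scoring rules built from tangents are due to Savage~\cite{Savage}, and were combined with Groves payments in~\cite{Cai}.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:com} bounds what false names can gain under commit-based-pay. Section~\ref{sec:upper} constructs our mechanisms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{The Ridesharing Model}\label{sec:model}
There is a set $T$ of possible trips, each describing a route, a time and a role. A car holds at most $k\ge2$ people. The \emph{type} of commuter $i$ is $\theta_i=(t_i,v_i,p_i)$, where $t_i\in T$ is her trip and $p_i\in\{0\}\cup[\delta,1]$ is her \textbf{probability of commitment}. Her valuation $v_i$ assigns a value in $[-1,1]$ to each multiset of at most $k-1$ trips, with $v_i(\emptyset)=0$. If she commits, she obtains her value for the trips of the other members of her car who commit. Otherwise she obtains $0$. Different commuters commit independently. Expected values are therefore linear in commitment in the sense of~\cite{ZRJ}. For $k=2$ they have the form $\alpha\,p_ip_j$ used in the examples there.

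A \emph{booking} is a name in $\{1,\dots,n\}$ together with a reported type. A \emph{profile} $\theta$ consists of bookings with distinct names, forming a set $N$. A \emph{schedule} $a$ partitions $N$ into groups of size at most $k$. A booking \emph{shares} if it is not alone in its group. For $y\in[0,1]^N$, let $V(a,y)$ be the expected total reported value when the bookings commit independently with probabilities $y$. Let $V_{-i}(a,y)$ be the same total without the value of $i$. One commitment changes at most $k$ values, each by at most $2$, so
\begin{equation}\label{eq:lip}
V \text{ and } V_{-i} \text{ are $2k$-Lipschitz in each coordinate of } y.
\end{equation}
They do not depend on the coordinates of bookings that are alone. Write $W(\theta)=\max_a V(a,p)$ for the optimal welfare. The marginal contribution of $i$ is $\mu_i(\theta)=W(\theta)-W(\theta_{-i})$, which is non-negative because $i$ can be scheduled alone.

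A mechanism chooses a schedule $\pi(\theta)$, observes the commitments $\omega\in\{0,1\}^N$, and charges each booking $x_i(\theta,\omega)$. It is \textbf{efficient} if $\pi(\theta)$ always attains $W(\theta)$. Utility is value minus payment, and $U_i(\theta)$ denotes the expected utility of $i$ when everyone books once and truthfully. The mechanism is \textbf{individually rational} if $U_i(\theta)\ge0$ for all $i$ and $\theta$.

We assume that committing means appearing in person on the booked trip. A commuter can thus hold many bookings, but can honour only one.

\begin{definition}
Let a commuter of type $(t,v,p)$ face a set $O$ of other commuters, who book truthfully. In an \textbf{attack}, she submits a non-empty set $S$ of arbitrary bookings under names not used by $O$. Independently of the others, she commits under the single name $j\in S$ with probability $q_j$, and otherwise not at all. Here $q=\sum_{j\in S}q_j\le p$, and $q_j=0$ unless booking $j$ reports the trip $t$. She pays for all the bookings in $S$. A mechanism is (ex-post) \textbf{false-name-proof} if no attack gives a higher expected utility than one truthful booking.
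\end{definition}
Attacks with $|S|=1$ include ordinary misreports and deliberate no-shows, so this property implies ex-post truthfulness. We call a mechanism \textbf{admissible} if it is efficient, individually rational and false-name-proof.

Commit-based-pay gives commuter $i$ the expected utility $\mu_i(\theta)$. For any efficient mechanism, put
\[
g_i(\theta)=U_i(\theta)-\mu_i(\theta).
\]
Then $\sum_i g_i(\theta)$ is the amount by which its expected deficit exceeds that of commit-based-pay.

\begin{definition}
An efficient mechanism has \textbf{subsidy} $s\ge0$ if $\sum_{i\in N}g_i(\theta)\le sn$ for all $\theta$. Its \textbf{exposure} is the supremum, over truthful profiles $\theta$ and commuters $i$, of
\[
\sigma_i^2(\theta)=\E\Big[\big(x_i(\theta,\omega)-\E[x_i(\theta,\omega)\mid\omega_i]\big)^2\Big].
\]
\end{definition}
A mechanism is \emph{commit-based} if $x_i$ depends on $\omega$ only through $\omega_i$. Such a mechanism has exposure zero. All our constructions satisfy the stronger subsidy bound $0\le g_i(\theta)\le s$ for each commuter.

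\section{The Commit-Based-Pay Mechanism}\label{sec:com}
In this section and the next, $r_i$ is the probability reported by booking $i$, and $a$ is an efficient schedule for the reports $\theta$. Define
\begin{align*}
f_i&=W(\theta_{-i})-V_{-i}(a,(0,r_{-i})),\\
\Delta_i(y)&=V_{-i}(a,(1,y_{-i}))-V_{-i}(a,(0,y_{-i})).
\end{align*}
Thus $f_i$ is a no-show fee and $\Delta_i$ is the effect of $i$'s presence on her companions. Deleting $i$ from $a$ gives a schedule for $\theta_{-i}$, so $f_i\ge0$. By~\eqref{eq:lip} and $W(\theta_{-i})\le W(\theta)$, we also have $f_i\le 2k$ and $|\Delta_i|\le2k$. The payment of~\cite{ZRJ}, and a variant that uses the realized commitments in $i$'s car, are
\[
x_i^{com}=f_i-\omega_i\Delta_i(r),\qquad x_i^{car}=f_i-\omega_i\Delta_i(\omega).
\]
At a truthful profile they have the same expectation, and both give $U_i=\mu_i$.

Neither payment is false-name-proof. Let $k=2$, and take two drivers who commit with certainty. They gain $1/4$ each by travelling together, and have value $0$ for carrying a rider. One rider commits with probability $1/2$ and has value $1$ for a ride. The optimal welfare is $1/2$ with or without her, so her truthful utility is $0$. Now let her add a copy of her booking that never commits. Each of her bookings is assigned a driver, and $f_i=\Delta_i=0$ for both. She rides for free and her utility rises to $1/2$.

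The gain here equals the probability claimed by the extra booking. The next lemma shows that this is the worst case, up to a factor depending on $k$.

\begin{lemma}\label{lem:gain}
Consider an attack by a commuter whose marginal contribution, when she books truthfully, is $\mu$. Fix any $h\in S$, and let $S'$ be the set of bookings in $S\setminus\{h\}$ that share. Her expected utility is at most
\[
\mu+2k\sum_{j\in S'}r_j\ \text{ under } x^{car},\qquad
\mu+6k\sum_{j\in S\setminus\{h\}}(r_j+q_jr_h)\ \text{ under } x^{com}.
\]
\end{lemma}
\begin{proof}
Let $p^\circ$ be the vector that is $0$ on $S$ and equals the true probabilities on $O$. Put $V_0=V(a,p^\circ)$ and $W_0=W(\theta_O)$, so that $V_0\le W_0$. For each $j$ with $q_j>0$, let $Y_j$ be $\Delta_j(p^\circ)$ plus her true expected value given that she commits under $j$. Her utility under $x^{car}$ is $\sum_j q_jY_j-\sum_{j\in S} f_j$.

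Deleting $S\setminus\{j\}$ from $a$ gives a schedule for the truthful profile, with welfare $V_0+pY_j$. Hence $V_0+pY_j\le W_0+\mu$. Also $V_0\le W_0+\mu$. Combining these with weights $q_j/p$ and $1-q/p$ gives
\[
\sum_j q_jY_j\le \mu+W_0-V_0,
\]
which also holds trivially if $p=0$. Next, $W(\theta_{-h})\ge W_0$, and~\eqref{eq:lip} gives $V_{-h}(a,(0,r_{-h}))\le V_0+2k\sum_{j\in S'}r_j$. Therefore
\[
f_h\ge W_0-V_0-2k\sum_{j\in S'}r_j .
\]
The other fees are non-negative, and the first bound follows.

Under $x^{com}$ she receives in addition $\sum_j q_j(\Delta_j(r)-\Delta_j(p^\circ))$. The function $\Delta_j$ is $4k$-Lipschitz in each coordinate and does not depend on coordinate $j$. Since $q\le1$, the additional amount is at most
\[
4k\sum_{j\in S}q_j\sum_{l\in S\setminus\{j\}}r_l\ \le\ 4k\sum_{j\in S\setminus\{h\}}(r_j+q_jr_h).
\]
This gives the second bound. \qed
\end{proof}

\section{False-Name-Proof Mechanisms}\label{sec:upper}
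By Lemma~\ref{lem:gain}, it suffices to make each extra booking cost an amount proportional to the probability it claims. We do this first with bets, then with subsidized scores, and finally with a mixture of the two. For $r,z\ge0$ define
\[
\varphi(r,z)=\frac{rz}{r+z},\qquad \kappa(r,z)=\frac{rz}{(r+z)^2},
\]
with both equal to $0$ when $r=z=0$. Note that $\kappa\le1/4$, and that $\varphi(r,z)\ge\min\{r,z\}/2$.

When two bookings $i,j$ with positive reports \emph{bet}, booking $i$ receives
\[
b_{ij}=\frac{(\omega_j-r_j)(\omega_i+r_i)}{2(r_i+r_j)},
\]
and $j$ receives $b_{ji}$. Which pairs bet will depend only on the reports. We use three properties.
\begin{itemize}
\item[(B1)] If $j$ is another, truthful commuter, then $\E[b_{ij}]=0$, whatever the owner of $i$ reports or does.
\item[(B2)] We have $b_{ij}+b_{ji}=(\omega_i\omega_j-r_ir_j)/(r_i+r_j)$. If one person holds both bookings then $\omega_i\omega_j=0$, so she loses $\varphi(r_i,r_j)$ with certainty.
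\item[(B3)] At a truthful profile, given $\omega_i$, the $b_{ij}$ for different $j$ are independent with mean zero. Moreover,
\[
\E[b_{ij}^2]=\frac{r_j(1-r_j)(r_i+3r_i^2)}{4(r_i+r_j)^2}\le\kappa(r_i,r_j).
\]
\end{itemize}

\begin{theorem}\label{thm:bets}
Let every two sharing bookings with positive reports bet, and charge $x_i=x_i^{car}-4k\sum_j b_{ij}$. With an efficient schedule, this mechanism is admissible, has $g_i=0$ for all $i$, and has exposure at most $8k^2n$. Its payments do not depend on the commitments of bookings that are alone.
\end{theorem}
\begin{proof}
By (B1), $U_i=\mu_i\ge0$. Consider an attack. Let $h$ have the largest report among the sharing bookings in $S$, or be arbitrary if none shares. Bets with $O$ have mean zero, and by (B2) every bet inside $S$ loses money. Each $j\in S'$ with $r_j>0$ bets with $h$, which costs $4k\varphi(r_j,r_h)\ge2kr_j$. By Lemma~\ref{lem:gain}, the attacker obtains at most $\mu$.

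The triangle inequality and (B3) give $\sigma_i\le2k+4k\sqrt{(n-1)/4}$, so $\sigma_i^2\le8k^2n$. Finally, a booking that is alone makes no bets, has $\Delta_i=0$, and affects no other $\Delta_j$. \qed
\end{proof}

This mechanism does not need to know $n$. It also remains admissible for unbounded values if the stake $4k$ is multiplied by the largest absolute reported value that can arise in the profile, because Lemma~\ref{lem:gain} applies~\eqref{eq:lip} only to reported values.

We now turn to scores, which depend only on a booking's own commitment. For $z>0$, let
\[
C(y;r,z)=r\,\kappa(r,z)+y\,\frac{z^2}{(r+z)^2},
\]
and put $C(y;r,0)=0$. As a function of $y$, this is the tangent at $r$ to the concave function $\varphi(\cdot,z)$. Hence $C(y;r,z)\ge\varphi(y,z)$, with equality at $y=r$. The \emph{score} and the \emph{density} of booking $i$ are
\[
B_i=(n-1)\,\omega_i-\sum_{j\ne i}C(\omega_i;r_i,r_j),\qquad d_i=\sum_{j\ne i}\kappa(r_i,r_j).
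\]
Roughly, $d_i$ counts the bookings whose reports are of the same order as $r_i$. Since $0\le C\le1$ for $y\in[0,1]$, we have $|B_i|\le n-1$. A truthful commuter facing $O$ has expected score
\[
B^*=(n-1)p-\sum_{l\in O}\varphi(p,p_l)\in[0,n-1].
\]

\begin{lemma}\label{lem:score}
In an attack, let $h\in S$ have the largest report. Then the loss of score $B^*-\sum_{j\in S}\E[B_j]$ is at least each of
\[
\sum_{j\in S\setminus\{h\}}r_jd_j\qquad\text{and}\qquad \frac14\sum_{j\in S\setminus\{h\}}(r_j+q_jr_h).
\]
\end{lemma}
\begin{proof}
The slope of $C(\cdot;r,z)$ is non-increasing in $r$. So for each $l\in O$,
\begin{align*}
\sum_{j\in S}C(q_j;r_j,p_l)&\ge C(q;r_h,p_l)+\sum_{j\in S\setminus\{h\}}r_j\kappa(r_j,p_l)\\
&\ge\varphi(q,p_l)+\sum_{j\in S\setminus\{h\}}r_j\kappa(r_j,p_l).
\end{align*}
The function $(n-1)q-\sum_{l\in O}\varphi(q,p_l)$ is non-decreasing in $q$, because $\varphi$ is $1$-Lipschitz in its first argument and $|O|\le n-1$. It is therefore at most $B^*$. It follows that the loss of score is at least
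\[
\sum_{j\in S\setminus\{h\}}\sum_{l\in O}r_j\kappa(r_j,p_l)+\sum_{j\in S}\sum_{l\in S\setminus\{j\}}C(q_j;r_j,r_l),
\]
in which every term is non-negative. The first bound follows from $C(q_j;r_j,r_l)\ge r_j\kappa(r_j,r_l)$.

The second bound is trivial if $r_h=0$. Otherwise, for each $j\in S\setminus\{h\}$, the inequality $r_j\le r_h$ gives $C(q_h;r_h,r_j)\ge r_j/4$ and $C(q_j;r_j,r_h)\ge q_j/4\ge q_jr_h/4$. \qed
\end{proof}

\begin{theorem}\label{thm:own}
There is an admissible commit-based mechanism with subsidy $24kn$. If $\delta>0$, there is also one with subsidy $18k\ln(1/\delta)$.
\end{theorem}
\begin{proof}
For the first mechanism, charge $x_i^{com}-24kB_i$. Then $g_i=24kB^*\in[0,24kn]$. The second bounds of Lemmas~\ref{lem:gain} and~\ref{lem:score} show that an attack yields at most $\mu+24kB^*$, which is the truthful utility.

For the second mechanism, let $\lambda(0)=0$ and $\lambda(r)=1+\ln(r/\delta)$ for $r\ge\delta$. Charge
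\[
x_i^{com}-18k\big(\omega_i\lambda(r_i)-r_i\big).
\]
Then $g_i=18kG(p_i)$, where $G(p)=p\lambda(p)-p\in[0,\ln(1/\delta)]$. In an attack, let $h$ have the largest report, and put $e_j=r_j+q_j(\lambda(r_h)-\lambda(r_j))$. We have
\[
\sum_{j\in S}\big(q_j\lambda(r_j)-r_j\big)=q\lambda(r_h)-r_h-\sum_{j\in S\setminus\{h\}}e_j .
\]
Here $q\lambda(r_h)-r_h\le p\lambda(r_h)-r_h\le G(p)$. The last step is immediate if $p$ or $r_h$ is zero, and is otherwise the inequality $p\ln(r_h/p)\le r_h-p$.

If $r_j\ge r_h/2$, then $q_jr_h\le2r_j\le 2e_j$. If $r_j<r_h/2$, then $\lambda(r_h)-\lambda(r_j)\ge\ln2>1/2$, and again $q_jr_h\le2e_j$. So $r_j+q_jr_h\le3e_j$ in both cases. By Lemma~\ref{lem:gain}, the attack yields at most $\mu+18kG(p)$. \qed
\end{proof}

Bets and scores complement each other. By (B3), bets are risky for a booking of high density. By Lemma~\ref{lem:score}, that is precisely when a small score already deters it from being fake.

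\begin{theorem}\label{thm:mix}
For every $s>0$, there is an admissible mechanism with subsidy $s$ and exposure $O(k^2+k^3n/s)$.
\end{theorem}
\begin{proof}
Put $M=2kn/s$, and call booking $i$ \emph{crowded} if $d_i\ge M$. Let every two bookings with positive reports bet, unless both are crowded. Charge
\[
x_i=x_i^{car}-4k\sum_jb_{ij}-\frac{2k}{M}B_i .
\]
By (B1), $g_i=2kB^*/M\in[0,s]$.

In an attack, let $h$ have the largest report, and consider $j\in S\setminus\{h\}$ with $r_j>0$. If $j$ is crowded, its term in the first bound of Lemma~\ref{lem:score} costs the attacker $2kr_jd_j/M\ge2kr_j$. If $j$ is not crowded, it bets with $h$, which costs at least $2kr_j$ by (B2). No other bet is profitable in expectation. By Lemma~\ref{lem:gain}, the attack yields at most the truthful utility $\mu+2kB^*/M$.

It remains to bound the sum of $\kappa(r_i,r_j)$ over the bookings $j$ that bet with $i$. If $i$ is not crowded, the sum is less than $M$. Suppose that $i$ is crowded, so that it bets only with uncrowded bookings. Any two reports in an interval $(z,2z]$ have $\kappa\ge2/9$. Hence such an interval contains at most $1+9M/2$ uncrowded bookings. For each integer $u\ge0$, every report $r_j$ in $(2^ur_i,2^{u+1}r_i]$ or in $(2^{-u-1}r_i,2^{-u}r_i]$ has $\kappa(r_i,r_j)\le2^{-u}$. Summing over $u$ gives at most $4+18M$. The score adds no exposure, so (B3) yields $\sigma_i\le2k+4k\sqrt{4+18M}$. \qed
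\end{proof}

\section{Subsidy or Exposure is Necessary}\label{sec:lower}
In this section $k=2$, $n\ge8$ and $|T|\ge n$. We show that the guarantees of Section~\ref{sec:upper} cannot be improved by more than constant factors. We make no assumption on the form of the payments, and we do not require them to treat names symmetrically.

To see the idea, return to the two drivers of Section~\ref{sec:com}. A rider who is certain to commit has marginal contribution $1/2$. If she splits into two bookings of probability $1/2$, their marginal contributions add up to $1$. The mechanism can respond in two ways. It can pay a higher subsidy, per unit of probability, at $1$ than at $1/2$. Or it can reward the two bookings for committing together. We repeat the example at probabilities $1/4,1/8,\dots$ until the first response is exhausted. At some level the mechanism must then use the second response for every pair of riders, and these rewards are orthogonal.

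We first need the fact that a subsidy cannot be targeted at a valuation. This is the usual uniqueness argument for Groves payments~\cite{Holmstrom}.

\begin{lemma}\label{lem:groves}
In an admissible mechanism, $g_i(\theta)$ does not depend on $v_i$. Moreover, $0\le g_i(\theta)\le-\E[x_i(\theta',\omega)]$, where $\theta'$ is obtained from $\theta$ by giving $i$ the value $-1$ for every companion.
\end{lemma}
\begin{proof}
Fix everything except $v_i$. When $i$ reports $v$, let $y(v)$ list, for each trip, the probability that she commits together with a companion on that trip. Truthfulness implies that $U_i(v)-U_i(v')$ lies between $\langle v-v',y(v')\rangle$ and $\langle v-v',y(v)\rangle$. Efficiency implies the same for $W(v)-W(v')$. Hence
\[
|g_i(v)-g_i(v')|\le\langle v-v',\,y(v)-y(v')\rangle .
\]
Apply this to $R$ equal steps on the segment from $v'$ to $v$. The right-hand sides telescope to at most $4/R$. Letting $R\to\infty$ proves the first claim.

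At $\theta'$, no pair containing $i$ has positive welfare, so $\mu_i(\theta')=0$ and $g_i(\theta)=U_i(\theta')$. This utility is non-negative by individual rationality. It is at most $-\E[x_i(\theta',\omega)]$ because her value is never positive. \qed
\end{proof}

We now describe the instances. Take integers $L\ge1$ and $I\ge0$ and an even integer $m\ge2$, with
\begin{equation}\label{eq:size}
2^{-L}\ge\delta\qquad\text{and}\qquad I+2mL\le n .
\end{equation}
Put $\eta_l=2^{-l}$, and fix distinct trips $\tau_0,\dots,\tau_L$. For the \emph{levels} $l=1,\dots,L$ we use the types below. Every value for a companion that is not listed is $-1$.
\begin{itemize}
\item An \emph{$l$-driver} has trip $\tau_l$ and probability $1$. She has value $\eta_l/2$ for a companion on $\tau_l$, and value $0$ for a companion on $\tau_0$.
\item An \emph{$l$-rider} has trip $\tau_0$ and probability $\eta_l$. She has value $1$ for a companion on $\tau_l$.
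\item An \emph{idle rider} has trip $\tau_0$ and probability $1$.
\end{itemize}
A pair of $l$-drivers has welfare $\eta_l$, and so does an $l$-driver with an $l$-rider. Every other pair has negative welfare and appears in no efficient schedule. Thus a level with $m$ drivers and $w\le m$ riders contributes $\eta_l\lfloor(m+w)/2\rfloor$ to the optimal welfare.

The population $Q_0$ has $I$ idle riders and, at each level, $m$ drivers and $m-2$ riders. For $l=1,\dots,L$, obtain $Q_l$ from $Q_{l-1}$ by adding one $l$-rider, and obtain $A_l$ from $Q_{l-1}$ by adding two. By~\eqref{eq:size}, all these populations have at most $n$ members.

We name the members of a population by a uniformly random injection into $\{1,\dots,n\}$, and a bar denotes the average over namings. Let $\bar g(p;Q)$ be the average of $g_i$ for a commuter $i$ with trip $\tau_0$ and probability $p$ who joins $Q$. By Lemma~\ref{lem:groves}, it is non-negative and does not depend on her valuation. Define the subsidy per unit of probability by
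\[
\psi_l=\bar g(\eta_l;Q_l)/\eta_l\ \ge0\qquad(l=0,\dots,L).
\]
For a function $u$ of the commitments, let $\partial_{ij}u$ be the expectation, over the commitments other than $\omega_i$ and $\omega_j$, of
\[
u|_{\omega_i=1,\omega_j=1}-u|_{\omega_i=1,\omega_j=0}-u|_{\omega_i=0,\omega_j=1}+u|_{\omega_i=0,\omega_j=0}.
\]
For two $l$-riders $i,j$ in $A_l$, put $c_l=-2\,\overline{\partial_{ij}x_i}$. By the symmetry of the naming, $c_l$ does not depend on which two are chosen. It measures their reward for committing together.

\begin{lemma}\label{lem:key}
Every admissible mechanism satisfies
\[
\sum_{l=1}^L\eta_lc_l\ge L-2\psi_0,
\]
and its exposure is at least $(m-1)(\eta_lc_l)^2/16$ for each $l$.
\end{lemma}
\begin{proof}
Fix $l$, write $\eta=\eta_l$, and let $i,j$ be the two riders added to $Q_{l-1}$ to form $A_l$. Let $F(y,z)$ be their total expected utility at the reports $A_l$, averaged over namings, when they commit independently with probabilities $y$ and $z$ and everyone else commits as reported. The function $F$ is symmetric and affine in each argument. The two riders are never paired, so their values contribute nothing to the coefficient of $yz$, which therefore equals $c_l$. Hence, for some constants $\alpha$ and $\beta$,
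\[
F(y,z)=\alpha+\beta(y+z)+c_l\,yz,\qquad\text{so}\qquad F(\eta,\eta)-F(2\eta,0)=\eta^2c_l .
\]

Suppose first that $i$ and $j$ are two truthful commuters. Level $l$ has welfare $m\eta$ with both of them and $(m-1)\eta$ with one, so each has marginal contribution $\eta$. Each faces the population $Q_l$. Thus
\[
F(\eta,\eta)=2\eta+2\eta\psi_l .
\]

Now consider a single commuter who faces $Q_{l-1}$, and who has the trip and valuation of an $l$-rider but probability $2\eta=\eta_{l-1}$. With her, level $l$ has $2m-1$ members and so at most $m-1$ pairs, of which hers is worth $2\eta$. Its optimal welfare rises from $(m-1)\eta$ to $m\eta$. Her average truthful utility is therefore $\eta+2\eta\psi_{l-1}$. She can instead submit the two bookings $i$ and $j$, and always use $i$ when she commits. False-name-proofness, averaged over namings, gives
\[
F(2\eta,0)\le\eta+2\eta\psi_{l-1}.
\]
Subtracting and dividing by $\eta$, we obtain $\eta_lc_l\ge1-2(\psi_{l-1}-\psi_l)$. Summing over $l$ and using $\psi_L\ge0$ proves the first claim.

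For the second claim, fix a naming of $A_l$ and let everyone be truthful. For each $l$-rider $j$, put $\chi_j=(\omega_j-\eta)/\sqrt{\eta(1-\eta)}$. Fix one $l$-rider $i$. The $m-1$ products $\chi_i\chi_j$ with $j\ne i$ are orthonormal, and they are orthogonal to every function of $\omega_i$. Also $\E[x_i\chi_i\chi_j]=\eta(1-\eta)\,\partial_{ij}x_i$. Bessel's inequality gives
\[
\sigma_i^2\ge\eta^2(1-\eta)^2\sum_{j\ne i}(\partial_{ij}x_i)^2,
\]
where the sum is over the other $l$-riders. Average over namings, and use Jensen's inequality and $1-\eta\ge1/2$. This yields $\overline{\sigma_i^2}\ge(m-1)\eta^2c_l^2/16$, so some naming has at least this value. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $k=2$, $n\ge8$ and $|T|\ge n$. Every admissible mechanism with subsidy $s\le\Lambda/128$ has exposure at least
\[
2^{-13}\,\frac{n}{1+s}.
\]
Consequently, the optimal exposure is $\Theta(n/(1+s))$ for $0\le s\le\Lambda/128$, while it is zero for $s\ge48\Lambda$.
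\end{theorem}
\begin{proof}
Put $L=\max\{1,\lceil8s\rceil\}$. Either $L=1$, or $L\le16s\le\Lambda/8$. In both cases $2^{-L}\ge\delta$ and $L\le n/8$. Take $m=2\lfloor n/(8L)\rfloor\ge n/(8L)$ and $I=\lfloor n/2\rfloor$, so that~\eqref{eq:size} holds.

Add one more idle rider to $Q_0$. The resulting population has at least $n/2$ idle riders, and each has $\overline{g_i}=\psi_0$. All the $g_i$ are non-negative and their sum is at most $sn$. Hence $\psi_0\le2s\le L/4$. By Lemma~\ref{lem:key}, some level has $\eta_lc_l\ge1/2$, and the exposure is at least
\[
\frac{m-1}{64}\ge\frac{m}{128}\ge\frac{n}{1024L}\ge2^{-13}\frac{n}{1+s}.
\]
The matching upper bounds are Theorem~\ref{thm:bets} for $s\le1$ and Theorem~\ref{thm:mix} for $1\le s\le n$. Theorem~\ref{thm:own} gives exposure zero for $s\ge48\Lambda$. \qed
\end{proof}

The proof uses only a very simple attack, in which a rider halves her reported probability and adds one copy of her booking that never commits. For $s\le1/8$, the only probabilities it needs are $1/2$ and $1$. For large $s$ it needs probabilities that are exponentially small in $s$, and Theorem~\ref{thm:own} shows that this cannot be avoided.

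Although all values lie in $[-1,1]$, it follows that payments must grow with the market when probabilities are unrestricted.

\begin{corollary}\label{cor}
Let $k=2$, $n\ge8$ and $|T|\ge n$. Among admissible mechanisms:
\begin{enumerate}
\item the least subsidy of a commit-based mechanism is $\Theta(\Lambda)$;
\item the least worst-case absolute payment is $\Theta(\Lambda)$;
\item the least worst-case root-mean-square payment $\E[x_i^2]^{1/2}$, over truthful profiles, is $\Theta(\min\{n^{1/3},\log_2(1/\delta)\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:own} and~\ref{thm:main}.

For part 2, one of the two mechanisms of Theorem~\ref{thm:own} has all its payments bounded by $O(\Lambda)$. Conversely, suppose that $|x_i|\le X$ always. Then $c_l\le8X$, and $\psi_0\le X$ by Lemma~\ref{lem:groves}. Apply Lemma~\ref{lem:key} with $m=2$, $I=0$ and $L=\max\{1,\lfloor\Lambda/4\rfloor\}$. Since $\sum_l\eta_l\le1$, we get $8X\ge L-2X$, so $X\ge\Lambda/80$.

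For part 3, the proof of Theorem~\ref{thm:mix} gives root-mean-square payments of $O(1+s+\sqrt{n/s})$, which is $O(n^{1/3})$ at $s=n^{1/3}$. The other upper bound follows from part 2. Conversely, suppose that $\E[x_i^2]\le\rho^2$ always. The mechanism then has exposure at most $\rho^2$, and it has subsidy $\rho$ by Lemma~\ref{lem:groves}. By Theorem~\ref{thm:main}, either $\rho>\Lambda/128$ or $\rho^2(1+\rho)\ge2^{-13}n$. \qed
\end{proof}

The scores in Theorems~\ref{thm:own} and~\ref{thm:mix} require the system to observe a commuter even when she is scheduled alone. This may be impractical. Our last result shows that, without such observations, even very large subsidies do not improve on Theorem~\ref{thm:bets}. Its proof uses the familiar halving of a flat reward with each added identity (cf.~\cite{Mazorra}).

\begin{theorem}\label{thm:alone}
Let $k=2$, $n\ge8$ and $|T|\ge n$. Consider an admissible mechanism whose payments do not depend on the commitments of bookings that are alone. If it has subsidy $s\le2^{\lfloor n/2\rfloor}/(4n)$, then its exposure is at least $n/1024$.
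\end{theorem}
\begin{proof}
Take $L=1$ and $m=2\lfloor n/8\rfloor$. For $0\le I\le\lfloor n/2\rfloor$, let $\gamma_I$ be the value of $\psi_0$ when $Q_0$ contains $I$ idle riders. This is the average truthful utility of a further idle rider, whose marginal contribution is zero. The subsidy bound and Lemma~\ref{lem:groves} give $\gamma_0\le sn$.

For $I<\lfloor n/2\rfloor$, this further rider can submit two idle bookings. Both are scheduled alone, so their payments are the same as if they belonged to two different people. Hence $\gamma_I\ge2\gamma_{I+1}$. At $I=\lfloor n/2\rfloor$ we obtain $\psi_0\le2^{-I}sn\le1/4$. Lemma~\ref{lem:key} now gives $\eta_1c_1\ge1/2$, and the exposure is at least $(m-1)/64\ge n/1024$. \qed
\end{proof}

\section{Conclusions}\label{sec:con}
We have shown that the incentives of commit-based-pay can be strengthened from ex-post truthfulness to ex-post false-name-proofness, with no loss of welfare and no change in expected payments. This relies on commitments being independent and on a person being able to commit only once. The improvement must be paid for in risk or in subsidy. For two-person cars with bounded values, the optimal exposure is $\Theta(n/(1+s))$ while $s$ is at most a constant fraction of $\min\{n,\log_2(1/\delta)\}$, and it vanishes at a constant multiple of that quantity.

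Several questions remain. We have not located the exact subsidy at which the exposure vanishes, nor the optimal dependence on the size of a car. Our lower bounds concern exact efficiency, and a small loss of welfare might reduce both costs. Finally, our bets are fair only if the other commuters report truthfully and commit independently. It would be useful to know what can be achieved when a common cause, such as the weather, correlates their commitments.

\end{document}
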